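# Chaining for Neural Collaborative Filtering Bandits: The Minimax Regret with $k$ i.i.d. Arms Is an $L^{2k}$ Entropy Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collaborative filtering bandits serve $n$ users, each of whom is offered $k$ arms drawn independently from a catalogue. Ban et al. (2022) proposed to analyze this model through generalization bounds, in order to remove logarithmic and dimension factors and to profit from agreement among users. We determine how far this is possible. For model classes with metric entropy $H$ of at least logarithmic growth, the worst-case minimax regret is, up to universal constants, Dudley's entropy integral with $L^2$ replaced by $L^{2k}$. Three tight rates follow. First, if two users disagree on a fraction $\alpha$ of the items, collaboration reduces the effective number of users from $n$ to $1+n\alpha^{1/k}$. Second, networks of dimension $P$ have regret $O(\sqrt{nkPT\min\{k,\log(e+kT/nP)\}})$, which is optimal already for two ReLU neurons. For fixed $k$, the factor $\sqrt{\log T}$ therefore disappears. Third, entropy $\delta^{-p}$ guarantees $\sqrt T$ regret exactly when $p<1/k$.

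## 1 Introduction

Contextual bandits describe a recommender that observes feedback only on the item it displays. When there are many users, such a system should learn non-linear preferences and share data among users who agree. Clustering of bandits provides the sharing for linear rewards (Gentile et al., 2014, 2017), and neural bandits provide the non-linearity for one user (Zhou et al., 2020).

Ban et al. (2022) combined the two in Neural Collaborative Filtering Bandits (NCFB). In their model, agreement among users depends on the item, and the $k$ arms of a round are i.i.d. They replace confidence ellipsoids by a supervised generalization bound and state a regret of order $\sqrt{nT\log T}$, with no dimension factor.

This leaves three questions. Some measure of complexity must enter the regret, since unrestricted rewards can take independent values on fresh items. What is it? The factor $\sqrt n$ is what separate learners would pay. How much does agreement save? Supervised learning removes the factor $\sqrt{\log T}$ by chaining (Dudley, 1967). Can a bandit algorithm do the same?

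The obstacle is that two nearly identical policies may differ precisely on items that the platform seldom plays. Their difference is then hard to estimate, and the usual chaining argument fails. We show that independent arms repair this to an exactly quantifiable extent. Our contributions are as follows.

1. **Algorithm.** We propose Chain-Ban, which combines item-level importance weights with a hierarchy of meta-learners. It needs no realizability, gap or eigenvalue condition.
2. **Theoretical analysis.** We prove matching upper and lower bounds in terms of an $L^{2k}$ entropy integral, for every $k\ge2$ and every entropy profile above a logarithmic floor.
3. **Consequences.** We obtain the exact value of collaboration, the exact logarithmic factor for networks, and the exact threshold for $\sqrt T$ regret.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the results, and Section 6 the main proofs. The appendices contain the remaining proofs.

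## 2 Related Work

**Clustering of bandits.** Gentile et al. (2017) handle item-dependent groups with linear rewards, a gap and an eigenvalue condition. Li et al. (2025) weaken the conditions on contexts for fixed clusters. Ban et al. (2024) state a neural bound in terms of the average group size and the best cumulative squared loss. That loss is linear in $T$ when rewards are noisy.

**Chaining in bandits.** The standard approach to an infinite policy class runs Exp4 (Auer et al., 2002) on one net, which gives $\sqrt{T\log T}$ regret for VC classes (Beygelzimer et al., 2011). Chaining has been used with richer feedback (Cesa-Bianchi et al., 2017), surrogate losses (Foster and Krishnamurthy, 2018) and linear rewards (Gouverneur et al., 2024). Bibaut et al. (2020) and Girard et al. (2025) assume supremum-norm entropy, in which distinct deterministic policies are never close. We use the probability of disagreement, as in classification.

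**Techniques.** Our tree update is the nested exponential weights rule of Martin et al. (2022). Averaging propensities over contexts comes from cross-learning (Balseiro et al., 2019). Free exploration from random arms is known for linear models (Kannan et al., 2018; Bastani et al., 2021). Our hard instances hide rare good items, as in apple tasting (Helmbold et al., 2000) and Foster and Rakhlin (2020), and use linear hashing, as in Long (2020). The tight lower bound for expert advice of Chase et al. (2025) uses adaptively chosen advice and does not cover i.i.d. arms.

## 3 Neural Collaborative Filtering Bandits

In round $t$, a user $u_t\in[n]$ arrives with $k\ge2$ arms. The platform plays one of them, $x_t$, and observes $r_t\in[0,1]$ with conditional mean $h_{u_t}(x_t)$. We keep the sampling model of Ban et al. (2022).

**Assumption 3.1 (Distribution).** Rounds are independent. The user is uniform on $[n]$. Given $u_t=u$, the $k$ arms are i.i.d. from a distribution $D_u$.

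Let $\mu$ be the law of $z=(u,x)$ for one arm.

**Definition 3.2 (Disagreement).** The relative group of $u$ at $x$ is $\mathcal N_u(x)=\{v:h_v(x)=h_u(x)\}$. The disagreement of the population is $\alpha(h)=1-\mathbb E_\mu|\mathcal N_u(x)|/n$.

A *model* is a real function $f(u,x)$. Its policy $\pi_f$ plays the first arm of highest score. Let $\rho(f,g)$ be the probability that $\pi_f$ and $\pi_g$ choose different slots in a random round.

**Definition 3.3 (Entropy).** Let $H:(0,1]\to[1,\infty)$ be non-increasing. A class $\mathcal H$ of models has entropy at most $H$ if, for every $\delta$, it contains a $\delta$-net for $\rho$ of size at most $e^{H(\delta)}$.

**Regret.** Let $V(f)$ be the expected reward of $\pi_f$ in one round, and put

$$R_T=T\sup_{f\in\mathcal H}V(f)-\mathbb E\sum_{t=1}^Tr_t .$$

If $h\in\mathcal H$, this is the regret against the best arm of each round. Our lower bounds all have $h\in\mathcal H$.

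**Notation.** The letters $c,C,C_0$ and the symbols $O,\asymp$ involve only universal constants unless stated otherwise. We write $a\vee b=\max\{a,b\}$ and assume that all suprema are measurable.

## 4 Proposed Algorithm

Chain-Ban addresses three challenges.

- **C1:** How can feedback on an item be reused in every candidate set that could contain it?
- **C2:** How can coarse and fine differences between models be learned at different speeds?
- **C3:** How can importance weights be kept bounded without forced exploration?

**Item exposure (to C1).** For a uniformly random slot $I$, define

$$p_f(u,x)=\mathbb P(\pi_f\text{ chooses }I\mid \text{user }u,\ \text{item }x\text{ in slot }I).$$

Under $\pi_f$, the played pair has density $kp_f$ with respect to $\mu$. Conditional Jensen gives

$$k\int|p_f-p_g|\,d\mu\le2\rho(f,g).\tag{1}$$

**Nested meta-learners (to C2).** Given $\varepsilon\in(0,1]$, put

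$$\delta_j=4^{-kj},\quad\varepsilon_j=\delta_j\vee\varepsilon,\quad H_j=H(\varepsilon_j),\quad E(\varepsilon)=\sqrt{kT}\sum_{j\ge1}2^{-j}\sqrt{H_j}.$$

Let $J$ be the least $j\ge1$ with $\delta_j\le\varepsilon$. Build a tree whose nodes at depth $j\in[J]$ form an $\varepsilon_j$-net of size at most $e^{H_j}$. Attach the nodes at depth one to a root, and each deeper node to a nearest node one level up. Remove nodes that do not lead to depth $J$. By the triangle inequality,

$$\rho(f,g)\le3\delta_{j-1}\quad\text{for leaves with a common ancestor at depth }j-1.\tag{2}$$

Each node at depth $j-1$ learns over its children at rate $\eta_j=2^j\sqrt{H_j/(kT)}$.

**Dropping rare items (to C3).** Put $\lambda=\sum_{j\le J}\eta_j$. We ignore an observation when its current exposure is below $\lambda$.

> **Algorithm 1: Chain-Ban.** Set $W(f)=0$ for all leaves. In round $t$:
>
> 1. For $j=J,\dots,1$ and each node $v$ at depth $j-1$, set $W(v)=-\eta_j^{-1}\log\operatorname{mean}_c e^{-\eta_jW(c)}$, where $c$ ranges over the children of $v$.
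> 2. Descend from the root, choosing a child $c$ at depth $j$ with probability proportional to $e^{-\eta_jW(c)}$. Call the resulting leaf $f_t$ and its law $Q_t$. Put $q_t=\sum_fQ_t(f)p_f$.
> 3. Follow $\pi_{f_t}$, and observe $z_t=(u_t,x_t)$ and $r_t$.
> 4. For every leaf $f$, add to $W(f)$ the estimate
> $$Z_t(f)=(1-r_t)\frac{p_f(z_t)}{q_t(z_t)}\mathbf 1\{q_t(z_t)\ge\lambda\}.$$

The algorithm uses the distributions $D_u$, which are available when the platform samples its own candidates. Appendix C removes this requirement for networks.

## 5 Theoretical Analysis

Define

$$\Psi_k(H,T)=\inf_{0<\varepsilon\le1}\left\{\varepsilon T+\sqrt{kT}\int_0^1\sqrt{H(s^{2k}\vee\varepsilon)}\,ds\right\}.$$

The indicator that two policies disagree has $L^{2k}$ norm $\rho^{1/(2k)}$. Thus $H(s^{2k})$ is the entropy at radius $s$ in $L^{2k}$. Formally setting $k=1$ gives Dudley's integral for classification.

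**Theorem 5.1 (Minimax regret).** *Suppose Assumption 3.1 holds.*

*(a) If $\mathcal H$ has entropy at most $H$, then Chain-Ban with a suitable $\varepsilon$ has $R_T\le C\Psi_k(H,T)$ for every reward function $h$.*

*(b) Suppose $H(\delta)\ge C_0\log(k/\delta)$ for all $\delta$. For all $n$ and $T$, there are an item distribution and a class $\mathcal H$ of entropy at most $H$ such that every algorithm, even knowing both, has $R_T\ge c\min\{T,\Psi_k(H,T)\}$ for some $h\in\mathcal H$.*

Next, let $R^*(L,\alpha)$ be the minimax regret over populations with every $h_u\in\mathcal F$ and $\alpha(h)\le\alpha$. It is maximized over known item distributions and known classes $\mathcal F$ with $\log|\mathcal F|\le L$.

**Theorem 5.2 (Value of collaboration).** *If $0<\alpha\le1$ and $L\ge C_0\log(k/\alpha)$, then*

$$R^*(L,\alpha)\asymp\min\Big\{T,\ \sqrt{kLT}+\min\big\{k\alpha T,\ \sqrt{n\alpha^{1/k}\,kLT}\big\}\Big\}.$$

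*The lower bound uses at most two relative groups per item.*

The *comparison dimension* of a class $\mathcal F$ of item scores is the VC dimension of the sets $\{(x,x'):f(x)\ge f(x')\}$. For ReLU networks it is $O(\text{weights}\times\text{depth}\times\log(\text{units}))$, by Bartlett et al. (2019) applied to two copies of the network. Put

$$\kappa(P)=\min\{k,\ \log(e+kT/(nP))\}.$$

**Theorem 5.3 (Networks).**

*(a) Let $\mathcal F$ have comparison dimension at most $P\ge1$, and let $\mathcal H=\mathcal F^n$. An algorithm that does not know the $D_u$ has $R_T\le C\sqrt{nkPT\kappa(P)}$ for every $h$.*

*(b) Let $\mathcal F$ consist of the networks $a_1\sigma(\langle v_1,x\rangle)+a_2\sigma(\langle v_2,x\rangle)$ on $\mathbb R^d$, where $\sigma$ is the ReLU and $d\ge C_0$. Every algorithm has $R_T\ge c\min\{T,\sqrt{nkdT\kappa(d)}\}$ on some instance with all $h_u\in\mathcal F$. This matches (a), since here $P=O(d)$.*

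**Corollary 5.4 (Nonparametric classes).** *Fix $k$ and $p>0$, and let $H(\delta)=A\delta^{-p}$ with $A$ sufficiently large. Up to constants depending on $k,p,A$, the worst-case minimax regret for $T\ge2$ is*

$$\sqrt T\ \ (p<1/k),\qquad \sqrt T\log T\ \ (p=1/k),\qquad T^{1-\frac1{2+p-1/k}}\ \ (p>1/k).$$

**Comparison with clustering of bandits.** Theorem 5.2 needs neither linearity nor a gap. At long horizons, the effective number of users is $1+n\alpha^{1/k}$. The benefit of agreement thus depends strongly on the number of arms. For $k=10$ and $99.9\%$ agreement, $\alpha^{1/k}$ is still about $1/2$.

**Comparison with neural and policy-based bandits.** Exp4 on a net gives $\inf_\varepsilon\{\varepsilon T+\sqrt{kTH(\varepsilon)}\}$. This is $\sqrt{T\log T}$ for networks and $T^{1-1/(2+p)}$ for entropy $\delta^{-p}$. For every fixed $k$, we remove the logarithm in the first case and improve the exponent in the second.

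**Remark 5.5 (Generalization versus regret).** Dudley's integral converges for $p<1$, whereas $\sqrt T$ regret requires $p<1/k$. Independent arms therefore do not make the supervised criterion sufficient, although they do allow $\sqrt T$ regret for some infinite-dimensional classes.

## 6 Main Proofs

Splitting the integral at $s=2^{-j}$ shows that

$$\tfrac12E(\varepsilon)\le\sqrt{kT}\int_0^1\sqrt{H(s^{2k}\vee\varepsilon)}\,ds\le E(\varepsilon).\tag{3}$$

### 6.1 Upper bound

The first lemma says that no policy can avoid a set of items when all $k$ arms fall in it.

**Lemma 6.1 (Forced exposure).** *Let $q$ be a mixture of exposure functions, and let $z$ have density $kq$. Every function $w$ with values in $[0,1]$ satisfies $(\int w\,d\mu)^k\le k\int wq\,d\mu$. Moreover, $\mathbb P(q(z)<\lambda)\le(k\lambda)^{k/(k-1)}$ for all $\lambda>0$.*

*Proof.* The value of $w$ on the played arm is at least its product over all $k$ arms. By independence and Jensen's inequality,

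$$k\int wq\,d\mu\ge\mathbb E_u\Big(\int w(u,x)\,dD_u(x)\Big)^k\ge\Big(\int w\,d\mu\Big)^k.$$

Take $w=\mathbf 1\{q<\lambda\}$. The probability $y=\mathbb P(q(z)<\lambda)$ then satisfies $y\le k\lambda\,\mu(q<\lambda)\le k\lambda y^{1/k}$. ∎

Draw a node at depth $j-1$ as in Algorithm 1, and continue the descent twice independently, reaching leaves $f,f'$. Each has law $Q_t$. Define $V_{t,j}=\frac12\mathbb E_{f,f'}(Z_t(f)-Z_t(f'))^2$. The next lemma, proved in Appendix A, charges each level only for this variation.

**Lemma 6.2 (Meta-learner regret).** *For any estimates $Z_t(f)\in[0,1/\lambda]$ and any leaf $g$,*

$$\sum_t\big(\mathbb E_{f\sim Q_t}Z_t(f)-Z_t(g)\big)\le\sum_{j\le J}\frac{H_j}{\eta_j}+15\sum_t\sum_{j\le J}\eta_jV_{t,j}.$$

**Lemma 6.3 (Variance at one scale).** *Given the past, $\mathbb E V_{t,j}\le7k4^{-j}$.*

*Proof.* Put $g_j=\frac12\mathbb E_{f,f'}|p_f-p_{f'}|$. Both leaves have law $Q_t$, so $g_j\le q_t$. Hence $w=g_j/q_t$, with $0/0=0$, lies in $[0,1]$. Exposures are at most one, so

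$$\mathbb EV_{t,j}\le k\int q_t\,\frac{g_j}{q_t^2}\,d\mu=k\int w\,d\mu .$$

Lemma 6.1, (1) and (2) give $(\int w\,d\mu)^k\le k\int g_j\,d\mu\le3\delta_{j-1}$. Finally, $4\cdot3^{1/k}\le7$. ∎

**Proof of Theorem 5.1(a).** Suppose first that $8E(\varepsilon)\le\varepsilon T$. We have $\lambda\le2\eta_J$ and $4^{J-1}\le\varepsilon^{-1/k}$, so

$$k\lambda\le2\cdot4^JE(\varepsilon)/T\le\varepsilon^{1-1/k}.$$

By Lemma 6.1, an observation is dropped with probability at most $\varepsilon$. Consequently,

$$\mathbb E\,\mathbb E_{f\sim Q_t}Z_t(f)\ge1-\mathbb Er_t-\varepsilon,\qquad \mathbb EZ_t(g)\le k\int(1-h)p_g\,d\mu=1-V(g).$$

Every model is within $\varepsilon$ of a leaf in $\rho$, and hence in value. Lemmas 6.2 and 6.3 yield

$$R_T\le2\varepsilon T+106E(\varepsilon)\le16\varepsilon T.$$

Given any $\varepsilon'$, choose $\varepsilon=\varepsilon'\vee(8E(\varepsilon')/T)$. If $\varepsilon>1$, use $R_T\le T$. Otherwise the bound above applies, because $E$ is non-increasing. Optimize over $\varepsilon'$ and use (3). ∎

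### 6.2 Lower bound

**Hidden sets.** Let $\ell$ be an integer above a large universal constant $\ell_0$, and call $m=\ell^6$ the *order*. A point $\omega\in\Omega_m$ and a parameter $\theta$ each have 23 nonnegative integer coordinates. They satisfy $\omega_0,\theta_0<m$, and $\omega_i<\ell$, $\theta_i<\ell^4$ for $1\le i\le22$. Put

$$\phi_\theta(\omega)=\theta_0-\omega_0+\sum_{i=1}^{22}\theta_i\omega_i,\qquad S_\theta=\{\omega:\phi_\theta(\omega)\equiv0\bmod m\}.$$

Since $-m<\phi_\theta<2m$, we have $S_\theta=\{\phi_\theta\in\{0,m\}\}$. Call two points *twins* if they agree in coordinates $1,\dots,22$.

- **(S1)** There are $\ell^{94}\le m^{16}$ parameters. Each $S_\theta$ has density $1/m$, and each point lies in $S_\theta$ for a fraction $1/m$ of the parameters.
- **(S2)** If $\omega,\omega'$ are not twins, then $\mathbb P_\theta(\omega'\in S_\theta\mid\omega\in S_\theta)\le\ell^{-4}$.

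For (S2), the conditioning fixes $\theta_0$ as a function of the other coordinates and leaves them uniform. If $\omega_i\ne\omega_i'$, the $\ell^4$ values $\theta_i(\omega_i-\omega'_i)$ are distinct modulo $m$.

**Instances.** An instance has several *levels*. Level $j$ has a mass $\beta_j$, an order $m_j$, a gap $\Delta_j\le1/4$ and $M_j$ *blocks*. Levels are of two kinds.

- A *shared* level has $M_j$ copies of $\Omega_{m_j}$ as items, and each copy is a block.
- A *private* level has $M_j/n$ copies, and each pair of a user and a copy is a block.

All users have the same item distribution. It spreads mass $\beta_j$ uniformly over level $j$ and puts the rest on a safe item of mean $1/2$. Each block has an independent uniform parameter $\theta$. Its points in $S_\theta$ are *good*, with mean $1/2+\Delta_j$. Its other points are *bad*, with mean $1/2-\Delta_j$. Rewards are Bernoulli, and $\mathcal H$ consists of all reward functions obtained in this way.

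The next two lemmas are proved in Appendix B. The first says that adaptive search does not find a hidden set cheaply. The second adds these costs over scales.

**Lemma 6.4 (One block).** *Consider a block of order $m\ge k$ and gap $\Delta$. Let $U$ be the expected number of its good arms offered in $T$ rounds. Suppose $U\ge64$ and $\Delta^2U\le c_1m\log m$, where $c_1=2^{-14}$. For every algorithm, the expected number of its bad arms played, plus that of its good arms offered but not played, is at least $U/8$.*

**Lemma 6.5 (All scales).** *Let $\varepsilon_1\ge\dots\ge\varepsilon_J>0$ and $s_1\le1/4$, and suppose*

$$s_{j+1}\le s_j/4,\qquad s_j^k\le\varepsilon_j\le4s_j,\qquad\sum_{i>j}\varepsilon_i\le2\varepsilon_j.$$

*There are masses and orders with $4ks_j/\varepsilon_j\le m_j\le Ck/\varepsilon_j$ such that:*

1. *A round contains, in expectation, at most $\varepsilon_j/2$ good arms of level $j$ or higher.*
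2. *For any $M_j\ge0$, one can delete some levels and choose the gaps so that every algorithm has average regret over $\mathcal H$ at least*
$$c\min\Big\{\varepsilon_JT,\ \sum_j\sqrt{kTs_jM_j\log m_j}\Big\}.$$

**Proof of Theorem 5.1(b).** Let $\varepsilon$ be the largest number in $\{1,1/2,1/4,\dots\}$ with $E(\varepsilon)\ge\varepsilon T$. By maximality and (3), $\min\{T,\Psi_k\}\le4\varepsilon T$.

Apply Lemma 6.5 with shared levels, $s_j=4^{-j}$, and the $\varepsilon_j$ and $J$ of Section 4. Successively choose each $M_j$ as large as possible subject to

$$K_j:=\sum_{i\le j}16M_i\log m_i\le H_j.$$

For large $C_0$, we have $16\log m_j\le H_j/2$, and so $K_j\ge H_j/2$. Subadditivity of the square root gives

$$E(\varepsilon)\le2\sqrt{kT}\sum_{j\le J}2^{-j}\sqrt{2K_j}\le C\sum_{i\le J}\sqrt{kTs_iM_i\log m_i}.$$

The regret is therefore at least $c\varepsilon T$.

It remains to check the entropy. Given $\delta$, let $j$ be the number of indices with $\varepsilon_i>\delta$. Two models with the same parameters on the first $j$ levels choose the same arm unless one of them sees a good arm of a higher level. By Lemma 6.5, this has probability at most $\delta$. By (S1), the log-covering number is thus zero if $j=0$, and at most $K_j\le H(\varepsilon_j)\le H(\delta)$ otherwise. ∎

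### 6.3 Consequences

Apply Lemma 6.5 to one level, with any $\varepsilon\in(0,1]$ and $s_1=\varepsilon^{1/k}/4$. Then $k/\sqrt\varepsilon\le m\le Ck/\varepsilon$, so $\log m\asymp\log(k/\varepsilon)$. Every algorithm has, on some instance,

$$R_T\ge c\min\Big\{\varepsilon T,\ \sqrt{kT\varepsilon^{1/k}M\log m}\Big\}.\tag{4}$$

**Proof of Theorem 5.2.** If $\alpha(h)\le\alpha$, averaging gives a user $v$ with $\mu\{(u,x):h_u(x)\ne h_v(x)\}\le\alpha$. Hence $h$ is within distance $k\alpha$ of the population in which everyone has reward function $h_v$. The admissible populations therefore have entropy at most $L$ for $\delta\ge k\alpha$, and at most $nL$ for all $\delta$.

The integral in $\Psi_k$ is at most $\sqrt L+(k\alpha)^{1/(2k)}\sqrt{nL}$ for every $\varepsilon$. If $k\alpha\le1$, it equals $\sqrt L$ at $\varepsilon=k\alpha$. Since $k^{1/(2k)}\le2$, Theorem 5.1(a) gives the upper bound.

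For the lower bound, take $\lfloor L/(16\log m)\rfloor$ copies of $\Omega_m$, so that each user's class has log-size at most $L$. The hypothesis on $L$ ensures at least one copy. A shared level with $\varepsilon=1$ has no disagreement, and (4) gives $c\min\{T,\sqrt{kLT}\}$.

Now take a private level with $\varepsilon=\min\{1,k\alpha\}$. Each user's good items have mass at most $\varepsilon/(2k)$, so the disagreement is at most $\alpha$. Since $\varepsilon\ge\alpha$, (4) gives $c\min\{T,k\alpha T,\sqrt{n\alpha^{1/k}kLT}\}$. The larger of the two bounds is at least half their sum. In both instances, every item takes at most two values across users. ∎

**Proof of Theorem 5.3.** Part (a) is proved in Appendix C. For (b), let $d_1=\binom{27}4$, the number of monomials of degree at most four in $\omega$. Use a private level with $\lfloor(d-2)/d_1\rfloor$ copies, so that $M\ge cnd$.

Embed the items in $\mathbb R^d$ as follows. The first coordinate is always one, and the second indicates the safe item. Each copy has $d_1$ coordinates of its own, which hold the monomials on that copy and vanish elsewhere. For each user, some linear function $\langle v,x\rangle$ equals $1$ on the safe item and $2-2\phi_\theta^2(\phi_\theta-m)^2$ on each of that user's blocks. The latter is $2$ on good points and nonpositive on bad points. Therefore

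$$h_u(x)=(1/2-\Delta)\,\sigma(x_1)+\Delta\,\sigma(\langle v,x\rangle).$$

Write $\kappa=\kappa(d)$ and take $\varepsilon=\min\{1,\ e^{-k}\vee\sqrt{nkd\kappa/T}\}$. Then $\varepsilon^{1/k}\ge1/e$. If $\varepsilon=e^{-k}$, then $\log(k/\varepsilon)\ge\kappa$. Otherwise $\varepsilon\le k\sqrt{nd/T}$, so $e+kT/(nd)\le(k/\varepsilon)^4$. In both cases $\log m\ge c\kappa$, and (4) gives the claim. ∎

**Proof of Corollary 5.4.** The integral in $\Psi_k$ equals $\sqrt A$ times

$$\varepsilon^{(1/k-p)/2}+\int_{\varepsilon^{1/(2k)}}^1s^{-kp}\,ds.$$

In the three cases, this is of order $1$, $\log(e/\varepsilon)$ and $\varepsilon^{(1/k-p)/2}$. Optimize over $\varepsilon$ and apply Theorem 5.1. ∎

## 7 Conclusion

With $k$ independent arms, policies that disagree with probability $\delta$ can be compared with variance of order $k\delta^{1/k}$. The resulting entropy integral gives the minimax regret of NCFB, together with the value of agreement among users and the optimal rate for networks.

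Theorem 5.1 is tight over classes with a given entropy, and a particular class may be easier. Chain-Ban enumerates nets. Whether gradient-based training can attain the same rates remains open.

## Appendix A: Analysis for the Meta-Learners

**Proof of Lemma 6.2.** Initially $W=0$ at every node. At all times, a node $v$ at depth $j-1$ and any child $c$ satisfy $W(v)\le W(c)+H_j/\eta_j$. After the last update, therefore,

$$W(\mathrm{root})\le\sum_tZ_t(g)+\sum_jH_j/\eta_j.\tag{5}$$

Fix a round, and let $Y(v)$ be the increase of $W(v)$ caused by its update. Write $\mathbb E_c$ for the algorithm's choice of a child of $v$. Then

$$Y(v)=-\eta_j^{-1}\log\mathbb E_ce^{-\eta_jY(c)}\in[0,1/\lambda].$$

Let $\bar Z(v)$ be the conditional mean of $Z_t(f)$ given that the descent passes through $v$. Put $\Gamma(v)=\bar Z(v)-Y(v)$. It vanishes at leaves and lies in $[0,1/\lambda]$ by Jensen's inequality.

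Since $\eta_j\le\lambda$ and $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_cY(c)-Y(v)\le\eta_j\operatorname{Var}_cY(c)\le2\eta_j\operatorname{Var}_c\bar Z(c)+\frac{2\eta_j}\lambda\mathbb E_c\Gamma(c).$$

Consequently,

$$\Gamma(v)\le(1+2\eta_j/\lambda)\,\mathbb E_c\Gamma(c)+2\eta_j\operatorname{Var}(Z_t(f)\mid v).$$

The last variance has average $V_{t,j}$ over $v$. Unrolling the recursion and using $\sum_j\eta_j=\lambda$ gives $\Gamma(\mathrm{root})\le2e^2\sum_j\eta_jV_{t,j}$. Sum over rounds and apply (5). ∎

## Appendix B: Analysis for the Hard Instances

**Proof of Lemma 6.4.** Condition on all users and offered arms, the learner's random seed, and all parameters and rewards outside the block. These are independent of the block's parameter $\theta$. The learner is now a deterministic function of the rewards it observes in the block.

Index the block's offered arms by slots $s$, with points $\omega^s$. Count only the first $\lceil U\rceil\le2U$ plays in the block, and let $s_i$ be the slot of the $i$-th. If there are fewer plays, all processes below remain constant afterwards.

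*Likelihood ratios.* Let $\mathbb P_0$ be the law under which the whole block is bad. Write $1+\chi_i$ for the likelihood ratio of good to bad at the $i$-th reward. Under $\mathbb P_0$, $\chi_i$ has conditional mean zero, and $|\chi_i|\le8\Delta\le2$.

Set $\Lambda_0(\theta)=1$. Call play $i$ *active* for $\theta$ if $\omega^{s_i}\in S_\theta$ and $\Lambda_{i-1}(\theta)\le\sqrt\ell$. Multiply $\Lambda(\theta)$ by $1+\chi_i$ at active plays, and leave it unchanged otherwise. Thus $\Lambda\le3\sqrt\ell$, and $\Lambda$ is the true likelihood ratio until it exceeds $\sqrt\ell$.

Let $Y$ be the number of active plays for the true parameter. Let $A_i(s)$ be the average of $\Lambda_i(\theta)$ over the parameters with $\omega^s\in S_\theta$. Changing measure and using (S1),

$$\mathbb EY\le\frac1m\,\mathbb E_0\sum_iA_{i-1}(s_i).\tag{6}$$

*Few offered arms become promising.* Call a slot *typical* if at most $2U\ell^{-8}$ other slots hold twins of its point. For a typical slot $s$, stop the $\mathbb P_0$-martingale $A_i(s)$ just before $s$ is played. It starts at one. By (S2), its increments are bounded in absolute value by $8\Delta\sqrt\ell$ when a twin is played, and by $8\Delta\sqrt\ell\,\ell^{-4}$ otherwise. These bounds are predictable, and their squares sum to at most

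$$64\Delta^2\ell\cdot4U\ell^{-8}\le(\log m)/\ell.$$

By the maximal Azuma inequality, the martingale exceeds two with probability at most $\exp(-\ell/(2\log m))\le\ell^{-8}$.

Now remove the conditioning. The number $N$ of slots has mean $mU$ and variance at most $kmU$, so $\mathbb EN^2\le2(mU)^2$. Two slots hold twins with probability $\ell^{-22}$. The expected number of atypical slots is therefore at most

$$\frac{2(mU)^2\ell^{-22}}{2U\ell^{-8}}=mU\ell^{-8}.$$

Each slot is played at most once, so (6) gives

$$\mathbb EY\le\frac1m\big(4U+3\sqrt\ell\cdot2mU\ell^{-8}\big)\le\frac{5U}m.$$

*Conclusion.* Let $\Lambda$ be the final value at the true parameter. Under the true law, each active play adds at most $16\Delta^2$ to $\log\Lambda$ in conditional expectation. Also $\mathbb E(\log\Lambda)_-\le\mathbb E\Lambda^{-1}=1$. For large $\ell_0$,

$$\mathbb P(\Lambda>\sqrt\ell)\le\frac{80c_1\log m+1}{(\log m)/12}\le\frac18,\qquad\mathbb P(Y>U/4)\le\frac{20}m\le\frac18.$$

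The number of good arms offered has mean $U$ and variance at most $U(1+k/m)\le2U$. It is below $U/2$ with probability at most $8/U\le1/8$.

With probability at least $1/2$, then, at least $U/2$ good arms are offered and at most $U/4$ counted plays are good. If the block is played at least $\lceil U\rceil$ times, at least $3U/4$ plays are bad. Otherwise every play is counted, and at least $U/4$ good arms are missed. ∎

**Proof of Lemma 6.5.** Let $b$ be a small universal constant. Put $\beta_j=bs_j$, and let $m_j$ be the least sixth power at least $ks_j/(256b\varepsilon_j)$. That quantity is at least $k/(1024b)$. For small $b$, rounding therefore costs a factor of at most two, and $m_j\ge k\ell_0^6$. The stated bounds on $m_j$ follow.

A round contains in expectation

$$\tau_j=k\beta_j/m_j\in[128b^2\varepsilon_j,\ 256b^2\varepsilon_j]$$

good arms of level $j$. The hypotheses give

$$\Big(\sum_{i\ge j}\beta_i\Big)^k\le4b^2\varepsilon_j\le\frac{\tau_j}{32},\qquad\sum_{i\ge j}\tau_i\le\frac{\varepsilon_j}{32},\qquad\sum_{i>j}\tau_i\le4\tau_j.\tag{7}$$

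This proves the first claim. Deleting a level moves its mass to the safe item and preserves (7). We delete all levels with $M_j=0$.

*Adding the levels.* Suppose that every block satisfies Lemma 6.4 and that the gaps at least double from each level to the next. The intervals

$$I_j^-=(\tfrac12-\Delta_j,\ \tfrac12-\tfrac{\Delta_j}2),\qquad I_j^+=(\tfrac12+\tfrac{\Delta_j}2,\ \tfrac12+\Delta_j)$$

are then disjoint. The regret of a round is at least the total length of those lying between the played mean and the best offered mean.

Playing a bad arm of level $j$ incurs $I_j^-$, unless all $k$ arms have level at least $j$. Missing a good arm of level $j$ incurs $I_j^+$, unless the round contains another good arm. By (7), each kind of exception occurs at most $T\tau_j/32$ times in expectation. Summing Lemma 6.4 over the blocks gives average regret at least

$$\sum_j\frac{\Delta_j}2\Big(\frac{T\tau_j}8-\frac{T\tau_j}{16}\Big)=\frac1{32}\sum_j\Delta_jT\tau_j.\tag{8}$$

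*Choosing the gaps.* Put $G_j=\sqrt{c_1kT\beta_jM_j\log m_j}$ and $\Delta_j=G_j/(T\tau_j)$. With $U_j=T\tau_j/M_j$, we have $\Delta_j^2U_j=c_1m_j\log m_j$.

Suppose all $\Delta_j\le1/4$. Then $U_j\ge64$. Keep the first level, and keep each later level only if its gap is at least twice that of the last level kept. By (7), the levels deleted immediately after a kept level $i$ have total $G_j$ at most $8G_i$. Hence (8) gives regret at least $\sum_jG_j/288$.

Suppose instead that some $\Delta_j>1/4$. Keep only that level, with gap $1/4$. Let $T'$ be the largest multiple of $T$ such that $U'=T'\tau_j/M_j\le16c_1m_j\log m_j$. Then $U'\ge8c_1m_j\log m_j\ge64$, so (8) gives regret at least $T'\tau_j/128$ at horizon $T'$. Any algorithm for horizon $T$ can be restarted $T'/T$ times. Its regret is therefore at least $T\tau_j/128\ge b^2\varepsilon_JT$. ∎

## Appendix C: Analysis for Unknown Item Distributions

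We prove Theorem 5.3(a) using two published facts about a family of sets of VC dimension $V\ge1$.

- **(F1)** (Haussler, 1995.) Under any probability measure, the family has a $\delta$-net for symmetric difference of size at most $e(V+1)(2e/\delta)^V$.
- **(F2)** (Li, Long and Srinivasan, 2001.) Let $a,\nu,\delta\in(0,1]$, and let $\hat D$ be the empirical law of at least $C(V\log(2/\nu)+\log(1/\delta))/(a^2\nu)$ samples from $D$. With probability at least $1-\delta$, every set $S$ in the family satisfies $|D(S)-\hat D(S)|\le a(D(S)+\hat D(S)+\nu)$.

**Epochs.** Treat each user separately, and write $D=D_u$. After the first visit, use epochs of $M=1,2,4,\dots$ visits. Before an epoch, the platform has seen $kM$ independent items, with empirical law $\hat D$. We show that the epoch has regret $O(B(M))$, where

$$B(M)=\sqrt{kPM\min\{k,\log(e+kM/P)\}}.$$

The algorithm draws a model from $\mathcal F$ independently of the current arms, so an unfinished epoch costs no more than a full one. A user with $T_u$ visits thus costs $O(B(T_u))$. The function $B$ is a geometric mean of concave functions and is concave. Jensen's inequality then gives the total $O(nB(T/n))$, as required.

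Put $\xi=C_1\sqrt{P/(kM)}$ and $\varepsilon=C_2B(M)/M$, with large constants $C_2\ge C_1$. Then $k\xi\le\varepsilon$. We may assume $\varepsilon\le1$.

**Estimating ranks.** The sets $\{f<y\}$ and $\{f\le y\}$, for $f\in\mathcal F$ and $y\in[-\infty,\infty]$, have VC dimension at most $2P+1$. Indeed, pairing up shattered points gives shattered comparisons. Their pairwise symmetric differences form a family $\mathcal S$ of VC dimension $O(P)$, which contains the sets themselves.

Let $\vartheta=\sup_{S\in\mathcal S}|D(S)-\hat D(S)|$. Fact (F2) with $\nu=1$ gives $\mathbb E\vartheta=O(\xi)$.

Let $R_0\ge0$ be least such that $D(S)\le(1+R_0)(\hat D(S)+\xi)$ for all $S\in\mathcal S$. For $1\le s\le1/\xi$, apply (F2) with $a=s\xi/3$, $\nu=1/s$ and $\delta=e^{-s}$. Its sample condition holds because $kMa^2\nu=sC_1^2P/9$. We obtain $\mathbb P(R_0>s\xi)\le e^{-s}$, and hence $\mathbb E\min\{R_0,1\}\le2\xi$.

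**Estimating exposure.** Put $F^-(x)=D(f<f(x))$ and $F^+(x)=D(f\le f(x))$. Then

$$p_f=\frac1k\sum_{i=1}^k(F^-)^{i-1}(F^+)^{k-i}=\int_0^1\big((1-s)F^-+sF^+\big)^{k-1}ds.$$

For $x\sim D$ and uniform $s$, the expression in the last parentheses is uniform on $[0,1]$. The map $y\mapsto y^{k-1}$ is monotone with range $[0,1]$. So changing $F^\pm$ by at most $a$, within $[0,1]$, changes $p_f$ by at most $2a$ in $L^1(D)$. The same holds with $\hat D$ in place of $D$.

Define $\hat p_f$ using the empirical values $\hat F^\pm$, and $\bar p_f$ using $\min\{1,\hat F^\pm+\xi\}$. Then $\|\bar p_f-p_f\|_{L^1(D)}\le2(\xi+\vartheta)$ and $\|\hat p_f-p_f\|_{L^1(\hat D)}\le2\vartheta$.

Since $p_f$ is a monotone function of $f$, the layer-cake formula writes $|p_f-p_g|$ as an average of indicators of sets in $\mathcal S$. Its integrals under $D$ and $\hat D$ therefore differ by at most $\vartheta$.

Let $\hat\rho$ be the policy distance under $\hat D$. Put $\zeta=9k(\xi+\vartheta)$ and $1+R=(1+R_0)^{k-1}$. Applying (1) under $\hat D$, we obtain for all $f,g$, with norms in $L^1(D)$,

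$$p_f\le(1+R)\bar p_f,\qquad k\|\bar p_f-p_f\|\le\zeta,\qquad k\|p_f-p_g\|\vee k\|\bar p_f-\bar p_g\|\le2\hat\rho(f,g)+\zeta.$$

Moreover, $\mathbb E\zeta=O(\varepsilon)$ and $\mathbb E\min\{R,1\}\le2k\,\mathbb E\min\{R_0,1\}=O(\varepsilon)$.

**Regret of one epoch.** A policy's choice depends on at most $k^2$ comparisons. By (F1), $(\mathcal F,\hat\rho)$ has entropy at most $H(\delta)=CP\log(k/\delta)$. Hence $H_j\le CP\min\{kj,\log(k/\varepsilon)\}$, after enlarging $C$. Since $\varepsilon\ge\sqrt{kP/M}$, we have $E(\varepsilon)=O(B(M))$ at horizon $M$. Thus $8E(\varepsilon)\le\varepsilon M$ for large $C_2$.

Run Chain-Ban with nets for $\hat\rho$, and with $\bar p_f$ and $\bar q_t=\sum_fQ_t(f)\bar p_f$ in Step 4. The event $R>1$ contributes $O(\varepsilon M)$ to the regret. On $R\le1$, we have $q_t\le2\bar q_t$, and the proof in Section 6.1 changes in four places.

1. Every model is within $2\varepsilon+\zeta$ in value of a leaf.
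2. Every leaf satisfies $\mathbb EZ_t(g)\le(1+R)(1-V(g)+\zeta)\le1-V(g)+R+2\zeta$.
3. An observation is dropped only if $q_t(z_t)<2\lambda$. By Lemma 6.1, this has probability at most $4\varepsilon$.
4. In Lemma 6.3, take $w=\mathbb E_{f,f'}|\bar p_f-\bar p_{f'}|/(2\bar q_t)$. Then $\mathbb EV_{t,j}\le2k\int w\,dD$, and $(\int w\,dD)^k\le k\int wq_t\,dD\le6\delta_{j-1}+\zeta$.

Finally, average over $\hat D$. Since $\mathbb E\zeta=O(\varepsilon)$ and $\varepsilon\le\delta_{j-1}$ for $j\le J$, Jensen's inequality bounds the variance term by $O(k4^{-j})$. Lemma 6.2 gives regret $O(\varepsilon M+E(\varepsilon))=O(B(M))$. ∎
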